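# OPTIMAL CONTROL PROBLEMS IN WHICH EVERY FEASIBLE CONTROL IS A LIMIT OF LOCAL MAXIMA OF THE PENALTY FUNCTION

Claude

*Autonomous unpublished manuscript*

Volin /1/ used the penalty function method to obtain a generalized maximum principle (g.m.p.) that needs no constraint qualification. He showed that it is also sufficient for optimality when the dynamics have the form $a(t)x+b(u,t)$ and the objective and constraints are affine in $x$. Two problems just outside this class are constructed here, for which the method gives no information. The first has linear dynamics with piecewise constant coefficients, polynomial state and terminal constraints, and an arbitrary Lipschitz terminal objective. The second is an autonomous bilinear system with a linear objective and one linear terminal constraint. In both, the feasible controls form an infinite-dimensional convex set. Each of them is an $L_1$-limit of strong local maxima of the penalized functionals, with the penalty term tending to zero. The penalty may be any continuous strictly increasing function of the constraint residual that vanishes at zero. Consequently no local optimality test for the penalized problems, of any order, can exclude a single feasible control. For polynomial problems in finite dimensions, such limits carry only finitely many objective values.

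## 1. Penalized Mathematical Programming Problem

Let $U$ be a subset of a Banach space and let $R\ge0$ be a constraint residual. We study the problem

$$I(u)\to\sup,\qquad u\in U,\qquad R(u)=0, \tag{1.1}$$

assumed to be feasible. Its generalized value $\bar I$ is the supremum of $\limsup I(u^{(k)})$ over sequences in $U$ with $R(u^{(k)})\to0$. Such a sequence is a generalized solution (g.s.) if $I(u^{(k)})\to\bar I$.

A *penalty function* is a continuous strictly increasing function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$. Put

$$I_\alpha(u)=I(u)-\alpha\Phi(R(u)). \tag{1.2}$$

In /1/, $\Phi(r)=r$. Theorem 1 of /1/ starts from an optimality test $P(u,\alpha)$ for the problem $I_\alpha\to\sup$. Under a stability hypothesis on $P$, it attaches to each g.s. numbers $\alpha_k\to\infty$ and points $\tilde u^{(k)}$ such that

$$P(\tilde u^{(k)},\alpha_k)\to0,\qquad \|\tilde u^{(k)}-u^{(k)}\|\to0,\qquad \alpha_k\Phi(R(\tilde u^{(k)}))\to0. \tag{1.3}$$

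The natural way to improve (1.3) is to choose a sharper test or another penalty function. Two definitions describe the limit of this programme.

- A test is *local* if $P(u,\alpha)=0$ at every local maximum $u$ of $I_\alpha$ on $U$.
- A feasible point $u$ is a *penalty limit* if there are $\alpha_k\to\infty$ and local maxima $\tilde u^{(k)}$ of $I_{\alpha_k}$ with $\tilde u^{(k)}\to u$ and $\alpha_k\Phi(R(\tilde u^{(k)}))\to0$.

At a penalty limit, the constant sequence satisfies (1.3) for all local tests at once.

The next theorem records two settings in which the method is informative. Its arguments are standard, and it is included for comparison only.

**Theorem 1.** *Let $\Phi(r)=r$.*

*(a) Let $U$ be closed, bounded and convex, $I$ concave and Lipschitz, and $R$ convex and continuous. Take the local test*

$$P(u,\alpha)=\limsup_{U\ni u'\to u}\frac{(I_\alpha(u')-I_\alpha(u))^+}{\|u'-u\|}.$$

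*A sequence with $R(u^{(k)})\to0$ is a g.s. if and only if (1.3) can be satisfied.*

*(b) Let $U\subset\mathbb R^d$, $I$ and $R$ be semialgebraic, with $I$ continuous. Then $I$ takes only finitely many values at penalty limits.*

**Proof.** (a) We have $\sup I_\alpha\ge\bar I$, and almost maximizing points of $I_\alpha$ have $R=O(1/\alpha)$. Hence $\sup I_\alpha\to\bar I$. Given a g.s., choose $\alpha_k\to\infty$ with $\alpha_kR(u^{(k)})\to0$. Then $\sup I_{\alpha_k}-I_{\alpha_k}(u^{(k)})\to0$. Ekeland's principle /2/ gives points $\tilde u^{(k)}$ satisfying the first two relations of (1.3) and $I_{\alpha_k}(\tilde u^{(k)})\ge I_{\alpha_k}(u^{(k)})$. This inequality implies the third relation. Conversely, concavity gives

$$\bar I\le\sup I_{\alpha_k}\le I(\tilde u^{(k)})+P(\tilde u^{(k)},\alpha_k)\operatorname{diam}U .$$

(b) For fixed $\alpha$, each locally maximal value of $I_\alpha$ is its maximum over a member of a countable base of $U$. The set of these values is countable and semialgebraic, hence finite. For large $\alpha$, the pairs ($\alpha$, locally maximal value) therefore lie on finitely many graphs of monotone functions /3/. At a penalty limit, $I(u)=\lim I_{\alpha_k}(\tilde u^{(k)})$ is the limit of one of these functions. ∎

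Conditions of the type (1.3) are now called sequential or asymptotic optimality conditions. See /4,5/ for finite dimensions, /6/ for a second-order version, /7/ for Banach spaces and /8/ for control problems. The closest negative examples known to me are finite-dimensional. The weaker conditions hold at nonoptimal points of degenerate systems such as $x_1=x_1x_2=0$, and a sharper complementarity requirement removes these points /5/. Oscillating nonanalytic data easily produce spurious local maxima. What is new below is that polynomial control data suffice, that every feasible control is affected, and that no sharper local test helps.

## 2. Optimal Control Problem with Polynomial State Constraints

The control problem of /1/ is

$$\varphi_0(x(t_1))\to\sup,\qquad \dot x=f(x,u,t),\quad x(t_0)=x^0,\quad u(t)\in V,$$

$$\varphi(x(t_1))=0,\qquad g(x(t),t)\le0, \tag{2.1}$$

with residual $R=|\varphi(x(t_1))|^2+\int|g^+|^2dt$.

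Distances between controls are measured in $L_1$. From now on, local maxima are *strong*: they are compared with all controls whose trajectories are uniformly close. The local tests thus include the maximum principle and every higher-order necessary condition for a strong local maximum.

Put $H=\psi'f$ and $\bar H=\sup_{u\in V}H$. A sequence $u^{(k)}$ satisfies the g.m.p. (/1/, Theorem 2) if there are controls $\tilde u^{(k)}$, vectors $\lambda^{(k)}$ and continuous functions $\mu^{(k)}\ge0$ with the following properties along $\tilde u^{(k)}$. Each $\mu_i^{(k)}$ vanishes where $g_i<0$. With $\psi$ defined by

$$\dot\psi'=-\psi'f_x+(\mu^{(k)})'g_x,\qquad \psi'(t_1)=\varphi_{0x}+(\lambda^{(k)})'\varphi_x,$$

one has

$$\int(\bar H-H)\,dt\to0,\qquad \|\tilde u^{(k)}-u^{(k)}\|_1\to0,\qquad |(\lambda^{(k)})'\varphi|+\int(\mu^{(k)})'g\,dt\to0. \tag{2.2}$$

For data that are $C^1$ in $x$, every penalty limit for $\Phi(r)=r$ satisfies the g.m.p. Indeed, apply the ordinary maximum principle at a strong local maximum of $I-\alpha R$. The first expression in (2.2) vanishes for $\lambda=-2\alpha\varphi$ and $\mu=2\alpha g^+$, and the third equals $2\alpha R$.

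The g.m.p. itself can be empty even for a convex problem.

**Example.** Consider

$$y(1)\to\sup,\quad \dot y=v,\quad \dot z=(w-y)^2,\quad y(0)=z(0)=0,\quad |v|\le1,\quad |w|\le2,\quad z(1)=0 .$$

Feasibility means $w=y$, and only $v=1$ is optimal. Given any feasible control, keep $v$, lower $w$ by $1/(2k)$ on $[1-1/k,1]$, and take $\lambda=-k^2$. Then $\psi_z=-k^2$, while $\psi_y$ vanishes on $[0,1-1/k]$ and then rises linearly to $1$. Hence $\int(\bar H-H)\,dt\le9/(4k)$ and $|\lambda z(1)|=1/(4k)$. Every feasible control satisfies the g.m.p.

In this example the fault lies with the test, and Theorem 1(a) repairs it. We now construct a problem that no local test can repair.

The time interval is $[-1,1]$. The control is

$$u=(u_0,u_1,u_2,v)\in V=[0,1]^3\times[-1,1].$$

The state is $x=(\sigma,\tau,s,y,z,\dot z,\ddot z,p,\dot p,\ddot p)\in\mathbb R^{10}$, with $x(-1)=0$. On $[-1,0)$ we set $\dot\sigma=u_0$ and keep the other coordinates at rest. On $[0,1]$,

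$$\dot\sigma=0,\quad \dot\tau=1,\quad \dot s=\tfrac13(u_0+u_1+u_2),\quad \dot y=v,\quad \dddot z=u_1-u_0,\quad \dddot p=u_2-u_0 . \tag{2.3}$$

The state constraints are $\pm r_i\le0$, $i=1,2,3$, where

$$r_1=\sigma^4\ddot z+z-\sigma^5\tau,\qquad r_2=\ddot p^{\,2}-\dot z^{\,2},\qquad r_3=\sigma^6y-p . \tag{2.4}$$

The terminal constraints, at $t=1$, are

$$\sigma^{18}=0,\qquad s-\sigma=0,\qquad z-\sigma^5=0 . \tag{2.5}$$

The $r_i$ vanish on $[-1,0]$. Writing $\sigma$ for the constant value of this coordinate on $[0,1]$, we have

$$R=\sigma^{36}+(s(1)-\sigma)^2+(z(1)-\sigma^5)^2+\int_0^1(r_1^2+r_2^2+r_3^2)\,dt . \tag{2.6}$$

Thus a control is feasible exactly when $\sigma=0$ and $u_0=u_1=u_2=0$ a.e. on $[0,1]$. The component $v$ is free.

**Theorem 2.** *In problem (2.3)–(2.5), for every Lipschitz objective $\varphi_0(x(1))$ and every penalty function $\Phi$, every feasible control is a penalty limit. If $\Phi(r)=r^\gamma$ with $\gamma>0$, the sequence $\alpha_k\to\infty$ may be prescribed arbitrarily.*

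The idea is as follows. For small $\sigma>0$, the equation $r_1=0$ makes $\dot z$ a train of bumps, and the condition on $z(1)$ restricts their length to a discrete set. The equation $r_2=0$ lets $\ddot p$ choose a sign for each bump. The equation $r_3=0$ makes $v$ a rescaled running sum of these signs. Only the term $\sigma^{36}$ keeps such processes from being feasible, and it is too small to release them from their wells. Labelling local extrema by strings of symbols is familiar from the anti-integrable limit /9/. Approximating arbitrary functions by glued solutions of one polynomial equation goes back to Rubel /10/.

Both $I$ and $R$ depend only on the *process* $\pi=(\sigma,u|_{[0,1]})$. The set of processes is weakly compact in $\mathbb R\times L_2$. Weak convergence of processes implies uniform convergence of trajectories on $[0,1]$, so $I$ and $R$ are weakly continuous. Below, $t\in[0,1]$ unless stated otherwise.

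For an integer $N\ge1$ put

$$\theta=(2\pi N)^{-1/2},\qquad q(t)=\theta^5(1-\cos2\pi Nt),\qquad T_j=\Big[\frac{j-1}N,\frac jN\Big],$$

and let $m_j$ be the midpoint of $T_j$. A string $\varepsilon\in\{-1,1\}^N$ defines the step function $\varepsilon(t)=\varepsilon_j$ on $T_j$ and the function

$$v_\varepsilon(t)=\theta^{-6}\int_0^t\varepsilon(t')q(t')\,dt' .$$

On $T_j$ the function $v_\varepsilon$ is monotone and changes by $2\pi\theta\varepsilon_j$. Call $\varepsilon$ *admissible* if $\max|v_\varepsilon|\le1-\sqrt\theta$.

For admissible $\varepsilon$ define the process $\pi_\varepsilon$ by

$$\sigma=u_0=\theta,\quad u_1=\theta(1+\cos2\pi Nt),\quad u_2=\theta+\varepsilon(t)\theta^3\sin2\pi Nt,\quad v=v_\varepsilon .$$

Along it,

$$s(1)=\theta,\qquad z=\theta^5t-\theta^7\sin2\pi Nt,\qquad \dot z=q,\qquad \ddot p=\varepsilon q,\qquad p=\theta^6y .$$

All terms of (2.6) except the first vanish, so

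$$R(\pi_\varepsilon)=\theta^{36}. \tag{2.7}$$

**Lemma 1.** *For every measurable $v$ with $|v|\le1$ there are admissible strings $\varepsilon=\varepsilon(N)$, defined for all large $N$, such that $\|v_\varepsilon-v\|_1\to0$.*

**Proof.** By density and a diagonal choice, it suffices to treat a Lipschitz function $v$ with $v(0)=0$ and $\max|v|<1$. Put $d=2\pi\theta=1/(N\theta)$. For large $N$, the oscillation of $v$ on each $T_j$ is at most $d$.

Choose $\varepsilon_j=1$ if $v_\varepsilon\le v$ at the left end of $T_j$, and $\varepsilon_j=-1$ otherwise. By induction, $|v_\varepsilon-v|\le2d$ at all points $j/N$. Hence $|v_\varepsilon-v|\le4d$ everywhere, and $\varepsilon$ is admissible for large $N$. ∎

Let $W_\varepsilon$ be the set of processes with $\sigma>0$ and

$$|\sigma^{-2}-\theta^{-2}|\le1,\qquad \varepsilon_j\ddot p(m_j)\ge0\quad(j=1,\dots,N), \tag{2.8}$$

$$R\le\theta^{35}. \tag{2.9}$$

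This set is weakly compact and contains $\pi_\varepsilon$.

**Lemma 2.** *There are absolute constants $C$ and $N_0$ with the following property. If $N\ge N_0$, $\varepsilon$ is admissible and $\pi\in W_\varepsilon$, then all inequalities (2.8) are strict. Moreover, with $\bar y=\sigma^{-6}p$,*

$$\sigma\le2\theta,\qquad s(1)\le2\theta,\qquad \max|\dot{\bar y}-v_\varepsilon|\le C\theta,\qquad \max|y-\bar y|\le C\theta^7 . \tag{2.10}$$

**Proof.** We use an elementary inequality. Suppose $e$ is 2-Lipschitz on $[0,1]$, $e(0)=0$ and $m=\max|e|$. Then $|e|\ge m/2$ on an interval of length $m/4$. Therefore

$$m^{l+1}\le2^{l+2}\int_0^1|e|^l\,dt\qquad(l\ge1). \tag{2.11}$$

Put $\rho=\theta^{35/2}$. By (2.9), the $L_2$-norms of the $r_i$ and the absolute values of the terminal residuals are at most $\rho$. Write $\sigma^{-2}=2\pi N+\delta$, where $|\delta|\le1$. Then

$$|\sigma^l-\theta^l|\le C|\delta|\theta^{l+2}\qquad(l=1,5,6).$$

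In particular, the first two bounds in (2.10) hold for large $N$.

*The frequency.* Solving $\sigma^4\ddot z+z=\sigma^5t+r_1$ with zero initial data gives

$$z=\sigma^5t-\sigma^7\sin\frac t{\sigma^2}+\zeta,\qquad \zeta(t)=\sigma^{-2}\int_0^t\sin\frac{t-t'}{\sigma^2}\,r_1(t')\,dt' .$$

Here $|\zeta|\le\rho\sigma^{-2}$ and $|\dot\zeta|\le\rho\sigma^{-4}$. Since $z(1)-\sigma^5=\zeta(1)-\sigma^7\sin\delta$, we obtain

$$|\delta|\le2|\sin\delta|\le4\rho\sigma^{-9}\le C\theta^8 .$$

Thus the first inequality in (2.8) is strict. Also

$$|\dot z-q|\le2|\sigma^5-\theta^5|+\theta^5|\delta|+\rho\sigma^{-4}\le C\theta^{13}.$$

*The signs.* The function $e=|\ddot p|-|\dot z|$ vanishes at $0$. It is 2-Lipschitz, because $|\dddot p|\le1$ and $|\ddot z|\le1$. Moreover $e^2\le|r_2|$, so $\int e^4\le\theta^{35}$. By (2.11), $\max|e|\le C\theta^7$. Hence

$$\big||\ddot p|-q\big|\le\eta:=C\theta^7 .$$

For large $N$ we have $q(m_j)=2\theta^5>\eta$. The set $\{t\in T_j:q(t)>\eta\}$ is then an interval containing $m_j$, and $\ddot p$ has no zero on it. By (2.8), $\ddot p$ has the sign $\varepsilon_j$ throughout this interval. This proves that the remaining inequalities in (2.8) are strict.

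It also gives $|\ddot p-\varepsilon_jq|\le\eta$ on that interval. On the rest of $T_j$ we have $q\le\eta$ and $|\ddot p|\le2\eta$. So $|\ddot p-\varepsilon q|\le3\eta$ on $[0,1]$, and integration yields $|\dot p-\theta^6v_\varepsilon|\le3\eta$. Division by $\sigma^6$ gives the third bound in (2.10).

*The coordinate $y$.* By that bound and admissibility,

$$|\dot{\bar y}|\le1-\tfrac12\sqrt\theta \tag{2.12}$$

for large $N$. Thus $y-\bar y=\sigma^{-6}r_3$ is 2-Lipschitz and vanishes at $0$. The integral of its square is at most $C\theta^{23}$. By (2.11), $\max|y-\bar y|\le C\theta^{23/3}\le C\theta^7$. ∎

**Proof of Theorem 2.** Constants may now depend on the Lipschitz constant of $\varphi_0$.

*Step 1: the penalty coefficients.* We need a sequence of pairs $(N,\alpha)$, both tending to infinity, along which

$$\alpha\Phi(\theta^{36})\to0,\qquad \alpha\big[\Phi(\theta^{35})-\Phi(\theta^{36})\big]\ge\theta^{3/4}. \tag{2.13}$$

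For $\Phi(r)=r^\gamma$ and any large $\alpha$, take the least $N$ with $\alpha\theta^{71\gamma/2}\le1$. Then $\alpha\Phi(\theta^{36})\sim\theta^{\gamma/2}$ and $\alpha\Phi(\theta^{35})\sim\theta^{-\gamma/2}$, so (2.13) holds.

For general $\Phi$, we claim that infinitely many $N$ satisfy

$$\Phi(\theta^{35})\ge(1+\sqrt\theta)\,\Phi(\theta^{36}). \tag{2.14}$$

Suppose that (2.14) fails for all $N\ge N_1$, where $N_1$ is so large that the corresponding $\theta_0$ is at most $2^{-35}$. The integers $4^jN_1$ correspond to $\theta_j=2^{-j}\theta_0$, and $\theta_j^{36}\le\theta_{j+1}^{35}$. Hence

$$\Phi(\theta_j^{35})<(1+\sqrt{\theta_j})\,\Phi(\theta_{j+1}^{35}).$$

The product $\prod(1+\sqrt{\theta_j})$ converges, while $\Phi(\theta_j^{35})\to0$. It follows that $\Phi(\theta_0^{35})=0$, a contradiction.

For $N$ satisfying (2.14), put

$$\alpha=\frac{\max\{\theta^{1/4},\ \Phi(\theta^{36})^{1/2}\}}{\Phi(\theta^{36})}.$$

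Then $\alpha\to\infty$ and (2.13) holds.

*Step 2: local maxima.* Fix a feasible control, with last component $v$ on $[0,1]$. Choose $\varepsilon=\varepsilon(N)$ by Lemma 1. Let $\tilde\pi$ maximize $I_\alpha$ on the weakly compact set $W_\varepsilon$.

On $W_\varepsilon$, the coordinates $z,p$ and their first two derivatives are bounded by $3s(1)\le6\theta$. By (2.10), also $|y(1)-\int_0^1v_\varepsilon|\le C\theta$. Therefore $|I-I(\pi_\varepsilon)|\le C\theta$ on $W_\varepsilon$. Comparing $\tilde\pi$ with $\pi_\varepsilon$ and using (2.7), we find

$$\alpha\Phi(R(\tilde\pi))\le\alpha\Phi(\theta^{36})+C\theta .$$

By (2.13), the penalty term tends to zero, and $R(\tilde\pi)<\theta^{35}$ for large $N$. By Lemma 2, all inequalities (2.8) and (2.9) are now strict at $\tilde\pi$. Every process with a sufficiently close trajectory therefore belongs to $W_\varepsilon$. Hence $\tilde\pi$ is a strong local maximum of $I_\alpha$.

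*Step 3: convergence of the controls.* Let $\tilde y$ and $\bar y$ belong to $\tilde\pi$, and put $Y=\tilde y(1)$. Define $\hat y(t)$ as the point nearest to $\bar y(t)$ in the interval

$$[\,Y-(1-t),\ Y+(1-t)\,].$$

By (2.12), $\hat y$ is the median of three 1-Lipschitz functions, so it is 1-Lipschitz. Also $\hat y(0)=0$ and $\hat y(1)=Y$.

Replace $\tilde v$ by the derivative of $\hat y$. This changes neither the terminal state nor the quantities in (2.8). Since $\tilde y(t)$ lies in the same interval, the replacement strictly decreases $\int r_3^2$ unless $\hat y=\tilde y$. Maximality therefore forces $\tilde y=\hat y$.

By (2.10) and (2.12),

$$|\bar y(t)-Y|\le C\theta^7+\big(1-\tfrac12\sqrt\theta\big)(1-t).$$

The right side is at most $1-t$ when $1-t\ge2C\theta^{13/2}$. For such $t$ we have $\tilde y=\bar y$. Consequently $\|\tilde v-v_\varepsilon\|_1\le C\theta$, and $\tilde v\to v$ in $L_1$. In addition,

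$$\int_0^1(\tilde u_0+\tilde u_1+\tilde u_2)\,dt=3s(1)\le6\theta .$$

On $[-1,0)$, take $\tilde u_0$ equal to the constant $\sigma\le2\theta$ of $\tilde\pi$, and copy the other components from the given control. The resulting controls are strong local maxima and converge to it in $L_1$. ∎

**Corollary.** *In problem (2.3)–(2.5), with any Lipschitz $\varphi_0$, every sequence with $R(u^{(k)})\to0$ satisfies (1.3) for every penalty function and every local test. If $\varphi_0\in C^1$, it satisfies the g.m.p., with the first expression in (2.2) equal to zero.*

**Proof.** The $L_1$-distance from a control to the feasible set is $\sigma+3s(1)$, which tends to zero with $R$. Apply Theorem 2 to a nearest feasible control for each $k$, and choose a diagonal sequence. ∎

For $\varphi_0=y$, the objective values at penalty limits fill $[-1,1]$, in contrast with Theorem 1(b). It does not help to require in addition that $I_{\alpha_k}(\tilde u^{(k)})>I(u)$. A nonoptimal feasible control $u$ is a limit of better feasible controls, and Theorem 2 applies to each of those.

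Polynomial functions on Hilbert space are known to violate finite-dimensional finiteness theorems, as Kupka's counterexample to Sard's theorem and its extensions in /11/ show. Those functions are given by infinite series, whereas (2.6) comes from a fixed control system.

## 3. Bilinear Problem with One Linear Constraint

Now keep the objective and the constraint linear, and let the matrix $a$ of /1/ depend affinely on the control. The problem is still linear in the state variables.

**Theorem 3.** *There are rational matrices $A,A_0,A_1,A_2,A_3$ and rational vectors $x^0,c_0,c$ such that the problem*

$$c_0'x(1)\to\sup,\qquad c'x(1)=0,$$

$$\dot x=(A+u_0A_0+u_1A_1+u_2A_2+vA_3)x,\qquad x(0)=x^0,\qquad u(t)\in[0,1]^3\times[-1,1] \tag{3.1}$$

*has the following properties.*

*(a) For all controls, $c'x(1)\ge0$ and $c_0'x(1)=\int_0^1v\,dt$. The feasible controls are exactly those of the form $(0,0,0,v)$.*

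*(b) For every penalty function $\Phi$, every feasible control is a penalty limit for the functionals $c_0'x(1)-\alpha\Phi(c'x(1))$.*

*In particular, every feasible control satisfies the g.m.p., including the worst one, $v=-1$.*

**Proof.** Use the system (2.3) on $[0,1]$ only, and discard the coordinate $\sigma$. Let $h(u)$ be the expression (2.6) with $\sigma=s(1)$.

The proof of Theorem 2 applies unchanged to the set of processes satisfying $\sigma=s(1)$. This set is weakly closed, contains every $\pi_\varepsilon$, and is preserved by the replacement in Step 3. Thus (a) and (b) hold with $y(1)$ and $h$ in place of $c_0'x(1)$ and $c'x(1)$.

It remains to make these two functionals linear, which we do by Carleman's lifting (cf. /12/). Write

$$r_1^2+r_2^2+r_3^2=\sum_{j=0}^{12}\sigma^jL_j(\xi),\qquad \xi=(\tau,y,z,\dot z,\ddot z,p,\dot p,\ddot p).$$

The $L_j$ are polynomials of degree at most 4 with integer coefficients. Put $X_j(t)=\int_0^tL_j(\xi)\,dt'$.

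As coordinates of the new state take all products $s^iM$, $0\le i\le36$, where $M$ is either a monomial in $\xi$ of degree at most 4 or one of the $X_j$. By (2.3), the derivative of each coordinate is a linear combination of coordinates. Its coefficients are affine functions of $u$ with rational coefficients. This gives the dynamics (3.1).

The function $y$ is a coordinate, and

$$h=\Big[s^{36}+(z-s^5)^2+\sum_{j=0}^{12}s^jX_j\Big]_{t=1}$$

is a linear combination of coordinates. The old state variables are among the new ones, so strong local maxima remain strong local maxima. Finally, the residual of /1/ for (3.1) is $h^2$. The g.m.p. therefore follows from (b) with $\Phi(r)=r^2$. ∎

No attempt has been made to minimize the dimension or the degrees.

## 4. Duality and Global Maxima

In /1/, the sufficiency of the g.m.p. and the generalized duality theorem come from the same identity. In problem (3.1) the two properties separate. Put

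$$J(\lambda)=\sup_u\,[\,c_0'x(1)+\lambda c'x(1)\,].$$

**Theorem 4.** *In problem (3.1), $\min_\lambda J(\lambda)=\bar I=1$. For every $\alpha>0$ and every penalty function, the optimal control $(0,0,0,1)$ is the only global maximum of the penalized functional. The $L_1$-distance from any control to the feasible set is at most $3(c'x(1))^{1/36}$.*

**Proof.** For all controls, $c_0'x(1)\le1$ and $c'x(1)\ge0$. Both inequalities are equalities only for $(0,0,0,1)$. This gives $J(\lambda)\ge1$, with equality for $\lambda\le0$, and proves the assertion about global maxima. The distance to the feasible set is $3s(1)$, and $c'x(1)\ge s(1)^{36}$. ∎

Thus the dual problem has a solution and no gap, the penalty is globally exact, and a Hölder error bound holds. These properties together do not make (1.3) informative for any local test. To exclude nonoptimal controls by this method throughout the bilinear class, one needs either a nonlocal test or further hypotheses on the constraints, such as those used for complete exactness in /13/.
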